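# The Exact Rank Threshold for Low-Rank Matrix Estimation with Approximate Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study projected gradient descent for minimizing a convex function over matrices of rank at most $r^*$, when each projection is approximate and has a larger rank $r$. Let $\kappa$ be the ratio of the restricted smoothness and strong convexity constants. The MAPLE algorithm of Soltani and Hegde asks for $r/r^*$ of order $\kappa^4/(1-\epsilon)$, where $\epsilon$ is the accuracy of the projection. With an exact SVD, $\kappa^2$ is enough.

We show that this gap cannot be closed under their assumptions on the projection. At the standard step size, and for integer $\kappa^2$, the exact threshold is
$$\frac r{r^*}=\frac{\kappa^2+\frac\epsilon2\kappa^2(\kappa^2-1)}{1-\epsilon}.$$
The fourth power is also needed for noiseless least squares, from zero initialization, with any constant step size. The near non-expansiveness lemma behind MAPLE is false under the same assumptions, and we determine its sharp replacement. Finally, a simple shrinkage step lowers the required rank ratio to order $(\kappa+\epsilon\kappa^2)/(1-\epsilon)$, which is optimal among deterministic memoryless post-processing rules.

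## 1 Introduction

Many estimation problems take the form
$$\min_{L\in\mathbb R^{p\times p}}F(L)\qquad\text{s.t.}\quad\operatorname{rank}(L)\le r^*,\tag{1}$$
where $F$ is convex, and is $m$-strongly convex and $M$-smooth on low-rank matrices. A standard approach alternates gradient steps with projections onto rank $r\ge r^*$. A large enough $r$ compensates for any ratio $\kappa=M/m$. The running time and the sample size both grow with $r$, so one wants to know how small it can be.

Soltani and Hegde [1] proposed MAPLE, which replaces the exact projection by an approximate one. They require two properties of it: a Frobenius *tail* guarantee, and the *per-vector* guarantee of Musco and Musco [2]. Their Lemma 4 asserts that such a projection $\mathcal T$ is nearly non-expansive. That is, for $B$ of rank $r^*$ and $r>(1+\frac1{1-\epsilon})r^*$,
$$\|\mathcal T(A)-B\|_F^2\le\Big(1+\frac2{\sqrt{1-\epsilon}}\sqrt{\frac{r^*}{r-r^*}}\Big)\|A-B\|_F^2.\tag{2}$$
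From this, their Theorem 5 derives linear convergence when $r>C\kappa^4r^*/(1-\epsilon)$.

Exact projections need only $r>\kappa^2r^*$ [3, 4], so the fourth power looks like slack in the analysis. We show that it is necessary.

### 1.1 Our contributions

***An exact threshold.*** We determine the rank at which MAPLE is guaranteed to succeed, for every $\epsilon$ and every step size up to $1/M$ (Theorem 4). Both $\kappa^4$ and $1/(1-\epsilon)$ are needed. The positive half gives a convergence proof under the rank condition of [1] that does not use (2).

***No help from tuning.*** We construct one noiseless least-squares problem on which MAPLE, started at zero, keeps 90% relative error for every constant step size. The ratio $r/r^*$ can be of order $\kappa^2+\epsilon\kappa^4$ (Theorem 5).

***The true expansion factor.*** Inequality (2) does not follow from the two guarantees. The sharp factor is $1+(1+o(1))(\epsilon r^*/2r)^{1/4}$ (Theorem 6).

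***The best possible repair.*** We determine, up to constants, how much can be gained by post-processing the projection (Theorem 7). We also quantify the gain from an additional spectral-norm guarantee.

| Required $r/r^*$ | Exact SVD [4] | Tail and per-vector guarantees | With a spectral guarantee as well |
|---|---|---|---|
| Plain projection | $\kappa^2$ | $\Theta\big(\frac{\kappa^2+\epsilon\kappa^4}{1-\epsilon}\big)$ | $\Theta\big(\frac{\kappa^2}{1-\epsilon}\big)$ |
| Best post-processing | $2\kappa-1$ | $\Theta\big(\frac{\kappa+\epsilon\kappa^2}{1-\epsilon}\big)$ | $\Theta\big(\frac{\kappa}{1-\epsilon}\big)$ |

*Table 1: Thresholds at step size $1/M$. The last two columns are proved here.*

### 1.2 Techniques

The per-vector guarantee says that the $i$-th returned vector captures almost as much energy as the $i$-th singular vector. Suppose the squared singular values descend in a staircase $1+u\epsilon,\,1+(u-1)\epsilon,\dots,1$. A projection can then discard the *largest* singular direction and move every other direction up one place. Each comparison is off by only $\epsilon$, although the discarded direction has energy $1+u\epsilon$. A staircase with about $\kappa^2$ steps produces the fourth power.

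For the upper bound, we apply Ky Fan's inequality to every prefix of the returned vectors. This shows that the spectrum must dominate such a staircase whenever a large direction is missed. The two bounds meet exactly.

## 2 Prior Work

The first group of related results concerns exact projections. Jain, Tewari and Kar [3] showed that rank $O(\kappa^2r^*)$ suffices. Near non-expansiveness of hard thresholding is due to Li et al. [5] and Shen and Li [6]. Axiotis and Sviridenko obtained rank $O(\kappa^2r^*)$ by local search [7], and a linear dependence on $\kappa$ by adaptive regularization [8].

The closest work is that of Liu and Barber [4]. They characterize the success of a thresholding operator by its *relative concavity* and obtain the first column of Table 1. We use their framework: Lemma 9 below is essentially theirs, and the proof of Theorem 7(a) adapts their lower bound for general operators. The idea of shrinking the retained values also comes from [4, 8]. Our contribution is to compute what happens when the SVD is approximate.

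The second group concerns approximate projections. Becker, Cevher and Kyrillidis [9] and Hegde, Indyk and Schmidt [10] use them for least squares under restricted isometry assumptions. Block Krylov iteration [2] and LazySVD [11] provide per-vector guarantees. Bakshi, Clarkson and Woodruff [12] convert such guarantees into Schatten-norm bounds.

Two recent lower bounds address different questions. Garber [13] bounds the number of calls to weak proximal oracles. Townsend and Wang [14] show that oblivious subspace injection does not imply relative-error bounds for randomized SVD. We know of no earlier bound on the extra rank that a per-vector approximation forces.

## 3 Algorithm and Analysis

### 3.1 Preliminaries

Write $k=r^*$ and $r=\alpha k<p$, where $\alpha$ is a positive integer, and fix $\epsilon\in(0,1)$. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. The squared singular values of $A$ are $\lambda_1\ge\lambda_2\ge\cdots$, continued by zeros. A best rank-$r$ approximation of $A$ is denoted $A_r$.

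**Definition 1 (RSC/RSS).** The class $\mathcal F(m,M)$ consists of the differentiable convex functions such that, for all $L_1,L_2$ of rank at most $r$,
$$\tfrac m2\|L_2-L_1\|^2\le F(L_2)-F(L_1)-\langle\nabla F(L_1),L_2-L_1\rangle\le\tfrac M2\|L_2-L_1\|^2.$$

We let $L^*$ be a solution of (1). The statistical error is measured by
$$\zeta=\max\{\langle\nabla F(L^*),\Delta\rangle:\ \|\Delta\|=1,\ \operatorname{rank}(\Delta)\le r+k\}.$$

**Definition 2 (Approximate projection).** Let $\ell\in\{0,1,2,\dots\}\cup\{\infty\}$. An orthonormal family $Z=(z_1,\dots,z_r)$, with projector $P=ZZ^T$, is *admissible* for $A$ if
$$\|A-PA\|\le(1+\epsilon)\|A-A_r\|,\tag{T}$$
$$\big|\,\|z_i^TA\|^2-\lambda_i\big|\le\epsilon\lambda_{r+1}\qquad(1\le i\le r),\tag{V}$$
$$\|A-PA\|_2^2\le(1+\epsilon\ell)\lambda_{r+1}.\tag{S}$$
Condition (S) is omitted when $\ell=\infty$. An *$(\epsilon,\ell)$-projection* is a map that assigns an admissible $Z$ to every $A$.

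The case $\ell=\infty$ is the setting of [1, Definitions 2 and 3]. Block Krylov iteration also satisfies $\|A-PA\|_2\le(1+\epsilon)\lambda_{r+1}^{1/2}$ [2, Theorem 1]. Its output is therefore admissible with $\ell=3$, with probability at least $99/100$.

A *rule* is any deterministic map $\Phi$ that turns the output $(Z,PA)$ into a matrix of rank at most $r$. MAPLE is the following iteration with $\Phi(Z,PA)=PA$.

> **Algorithm 1.** Start from $L^0$ of rank at most $r$. For $t=0,1,\dots$:
> 1. Set $A=L^t-\eta\nabla F(L^t)$.
> 2. Obtain $Z$ from the approximate projection of $A$.
> 3. Set $L^{t+1}=\Phi(Z,PA)$.

We say that a rule *can stall* if, for some quadratic $F\in\mathcal F(m,M)$ and some $(\epsilon,\ell)$-projection, Algorithm 1 has a fixed point $L$ with $F(L)>F(L^*)$.

Our thresholds are values of one continuous increasing function of $\theta\ge1$:
$$R_\ell(\theta)=\frac1{1-\epsilon}\Big(\theta+\epsilon\sum_{j=1}^{\ell}(\theta-j)_+\Big).$$
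The sum is at most $\theta\min\{\ell,\theta\}$. By the trapezoid inequality for convex functions, it is at least $\frac\theta2\min\{\ell,\theta\}-\frac\theta2$. Hence
$$\frac12\le\frac{(1-\epsilon)R_\ell(\theta)}{\theta+\epsilon\theta\min\{\ell,\theta\}}\le1.\tag{3}$$

### 3.2 The rank threshold

Our structural result compares the energy that a projection misses on a $k$-dimensional row space with the energy that it keeps elsewhere. For an orthogonal projector $Q$ of rank at most $k$, put
$$g=\|(I-P)AQ\|,\qquad h=\|PA(I-Q)\|.$$
All proofs are in the appendix.

**Lemma 3.** *Let $\theta\ge1$.*

*(a) If $\alpha\ge R_\ell(\theta)$, then $\theta g^2\le h^2$ for every $A$, every admissible $Z$ and every $Q$.*

*(b) If $\alpha<R_\ell(\theta)$, then $\theta g^2>h^2$ for some nonnegative diagonal $A$ of order $3r+k$, some admissible family $Z$ of coordinate vectors, and some rank-$k$ coordinate projector $Q$ with $PQ=0$.*

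This lemma yields the main theorem.

**Theorem 4 (Exact threshold for MAPLE).** *Let $0<\eta\le1/M$ and $\theta=(\eta m)^{-2}$.*

*(a) Suppose $\alpha>R_\ell(\theta)$. There is $q<1$, depending only on $\alpha,\epsilon,\ell,\theta$, such that for every $F\in\mathcal F(m,M)$, every $(\epsilon,\ell)$-projection and every $L^0$,*
$$\min_{1\le t\le T}F(L^t)\le F(L^*)+\frac{q^T}{2\eta}\|L^0-L^*\|^2,\tag{4}$$
$$\|L^{t+1}-L^*\|\le\sqrt{1-\eta m}\,\|L^t-L^*\|+2\eta\zeta.\tag{5}$$

*(b) If $\alpha<R_\ell(\theta)$ and $p\ge4r$, then MAPLE can stall.*

At $\eta=1/M$ and $\ell=\infty$ the threshold is $R_\infty(\kappa^2)$, which gives the formula in the abstract. As $\epsilon\to0$ it tends to the value $\kappa^2$ of [4].

Part (b) chooses the problem after the step size, starts at a bad point, and allows $\nabla F(L^*)\ne0$. The next theorem shows that the fourth power needs none of these freedoms.

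**Theorem 5 (Failure at every step size).** *Let $k\ge4$ be even, let $\kappa\ge72$, and put $\theta=(\kappa/72)^2$. Suppose*
$$\alpha\le\theta/2+\epsilon\theta^2/4.$$
*In some dimension $p=O(r/\epsilon)$ there are a rank-$k$ matrix $L^*$, a linear map $\mathcal A$ and an $(\epsilon,\infty)$-projection with the following properties.*

1. *The loss $F(L)=\frac12\|\mathcal A(L)-\mathcal A(L^*)\|^2$ belongs to $\mathcal F(1,\kappa)$, even with $3r$ in place of $r$ in Definition 1.*
2. *From $L^0=0$, MAPLE satisfies $\|L^t-L^*\|\ge0.9\|L^*\|$ for all $t$. This holds for every constant step size $\eta>0$, and for every sequence of step sizes in $(0,6/\kappa]$.*

### 3.3 Near non-expansiveness

**Theorem 6 (Sharp expansion factor).** *Let $\mathcal E$ be the supremum of $\|PA-B\|^2/\|A-B\|^2$ over all dimensions, all $A$, all admissible $Z$, and all $B\ne A$ of rank at most $k$. For $\ell=\infty$, fixed $\epsilon$ and $\alpha\to\infty$, uniformly in $k$,*
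$$\mathcal E=1+(1+o(1))\Big(\frac\epsilon{2\alpha}\Big)^{1/4}.$$
*For finite $\ell$ and $\alpha\ge2$, we have $\mathcal E\le1+\omega+\omega^2$, where $\omega^2=(1+\epsilon\ell)/(\alpha-1)$.*

For example, take $r^*=1$, $r=2626$ and $\epsilon=1/2$. The factor in (2) is below $1.056$, while the diagonal matrix in our proof has ratio above $1.094$.

The argument for (2) in [1] uses that every retained squared singular value is at least $1-\epsilon$ times every discarded one. The staircase shows that (T) and (V) do not imply this.

### 3.4 Optimal post-processing

Let $PA=\sum_{i\le r}x_ia_ib_i^T$ be an SVD with $x_1\ge\dots\ge x_r\ge0$. Set $K=(\lceil5\kappa\rceil+1)k$, and define
$$\Phi_{\rm shrink}(Z,PA)=\sum_{i\le r}\Big(x_i-\tfrac12\min\{x_i,x_K\}\Big)a_ib_i^T.$$
The shrinkage level is read at index $K$, which may be much smaller than $r$. This lets the rule respond to a staircase near the top of the spectrum.

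**Theorem 7 (The best rule).** *Let $\eta=1/M$.*

*(a) If $\alpha<R_\ell(2\kappa-1)$ and $p\ge6r$, then every rule can stall.*

*(b) If $(1-\epsilon)\alpha\ge11\kappa+4\epsilon\kappa\min\{\ell,8\kappa\}$, then $\Phi_{\rm shrink}$ satisfies (4) and (5) with $q=1-1/(2\kappa)$. This holds for every $F\in\mathcal F(m,M)$, every $(\epsilon,\ell)$-projection and every $L^0$.*

By (3), the two conditions match up to an absolute constant for all $\kappa,\epsilon,\ell$.

### 3.5 Discussion

At constant $\epsilon$, relying on (T) and (V) alone squares the required rank ratio. It rises from $\kappa^2$ to $\kappa^4$ for plain projection, and from $\kappa$ to $\kappa^2$ for the best rule. Avoiding this through accuracy alone takes $\epsilon=O(\kappa^{-2})$ for MAPLE and $\epsilon=O(\kappa^{-1})$ with shrinkage.

The lower bounds are worst-case over admissible projections. They do not show that block Krylov iteration needs $\kappa^4$. It satisfies (S), so Theorem 4 gives it $O(\kappa^2)$, and Theorem 6 restores the square-root rate in (2). When substituting another solver, (S) is therefore the property to check. Small singular-vector residuals do not certify it, since our bad outputs consist of exact singular vectors.

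Theorem 7 determines its threshold only up to a constant. Its lower bound does not cover randomized rules, rules with memory, or methods that make several projections per step.

## 4 Application: Nonlinear Affine Rank Minimization

Consider the model $y_i=\varphi(\langle A_i,L^*\rangle)$, $1\le i\le n$, from [1], where $0<\mu_1\le\varphi'\le\mu_2$. The loss is
$$F(L)=\frac1n\sum_{i}\big(\Omega(\langle A_i,L\rangle)-y_i\langle A_i,L\rangle\big),\qquad\Omega'=\varphi.$$
Suppose that $\frac12\|\Delta\|^2\le\frac1n\sum_i\langle A_i,\Delta\rangle^2\le\frac32\|\Delta\|^2$ whenever $\operatorname{rank}(\Delta)\le2r$. Taylor's formula then gives $F\in\mathcal F(\mu_1/2,3\mu_2/2)$, so $\kappa=3\mu_2/\mu_1$.

**Sample complexity.** The randomized Fourier design of [1] has this property with $n=pr\operatorname{polylog}(p)$. Block Krylov iteration with $\epsilon=1/2$, followed by $\Phi_{\rm shrink}$, allows $r=O(\kappa r^*)$. This reduces the sample bound of [1] by a factor of order $\kappa^3$.

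**Time complexity.** As in [1], assume that the failure probability of the projections has been reduced at logarithmic cost, and that all calls succeed. Here $\zeta=0$, so (5) gives relative error $\vartheta$ after $O(\kappa\log(1/\vartheta))$ iterations. Each iteration takes $\widetilde O(p^2\kappa r^*)$ time.

## Appendix: Proofs

We use Ky Fan's inequality in the following form: if $O$ has at most $j$ orthonormal columns, then $\|O^TA\|^2\le\lambda_1+\dots+\lambda_j$.

### A.1 Two auxiliary lemmas

When $AA^T$ is diagonal, call its diagonal entries *weights*. To *keep* $r$ coordinates means to let $Z$ list their coordinate vectors in order of decreasing weight.

**Lemma 8 (Staircase).** *Suppose that $AA^T$ is diagonal and $\lambda_{r+1}\ge1$. Suppose also that, for some integers $k'\ge1$ and $u\ge0$:*

- *at most $k'$ discarded weights exceed $1$, and none exceeds $1+\epsilon u$;*
- *every kept weight is at least $1-\epsilon$;*
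- *each level $1+\epsilon j$ with $0\le j<u$ occurs at least $k'$ times among the kept weights.*

*Then (V) holds.*

*Proof.* Let $d_1\ge\dots\ge d_r$ be the kept weights. Clearly $d_i\le\lambda_i$, so it suffices to show $d_i\ge\lambda_i-\epsilon$. This is immediate if $\lambda_i\le1$. If $\lambda_i>1+\epsilon u$, then the $i$ largest weights are kept, and $d_i=\lambda_i$.

Otherwise, at least $i-k'$ kept weights are at least $\lambda_i$. The interval $[\lambda_i-\epsilon,\lambda_i)$ contains one of the levels, which supplies $k'$ more kept weights. So at least $i$ kept weights are at least $\lambda_i-\epsilon$. ∎

**Lemma 9 (after Liu and Barber [4]).** *Let $0<\eta\le1/M$, and write $Y=\Phi(Z,PA)$.*

*(a) Let $0\le\gamma<\eta m/2$. Suppose that*
$$\langle A-Y,B-Y\rangle\le\gamma\|B-Y\|^2\tag{6}$$
*for all $A$, all admissible $Z$ and all $B$ of rank at most $k$. Then (4) and (5) hold with $q=(1-\eta m)/(1-2\gamma)$.*

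*(b) If (6) fails at $\gamma=\eta m/2$ for some such $A,Z,B$, then $\Phi$ can stall.*

*Proof.* (a) Put $L=L^t$, $Y=L^{t+1}$ and $e_t=\|L^t-L^*\|$. Apply smoothness to $(L,Y)$ and strong convexity to $(L,L^*)$. Since $\eta\nabla F(L)=L-A$,
$$\begin{aligned}2\eta\,(F(Y)-F(L^*))&\le2\langle L-A,Y-L^*\rangle+\|Y-L\|^2-\eta me_t^2\\&=(1-\eta m)e_t^2-e_{t+1}^2+2\langle A-Y,L^*-Y\rangle\\&\le(1-\eta m)e_t^2-(1-2\gamma)e_{t+1}^2.\end{aligned}\tag{7}$$
If $F(L^t)\le F(L^*)$ for some $1\le t\le T$, then (4) is trivial. Otherwise (7) gives $e_{t+1}^2\le qe_t^2$ for all $t<T$. Applying (7) at $t=T-1$ and using $1-\eta m\le q$ gives (4).

Strong convexity at $L^*$ gives $F(Y)-F(L^*)\ge-\zeta e_{t+1}+\frac m2e_{t+1}^2$. Combining this with (7) and $2\gamma<\eta m$, we get
$$e_{t+1}^2\le(1-\eta m)e_t^2+2\eta\zeta e_{t+1}.$$
Solving this quadratic inequality gives (5).

(b) Let $F(L)=\eta^{-1}\langle Y-A,L-Y\rangle+\frac m2\|L-Y\|^2$. Then $Y-\eta\nabla F(Y)=A$. Let the projection return $Z$ on input $A$, and exact leading singular vectors on other inputs. Then $Y$ is a fixed point. The failure of (6) says that $F(B)<0=F(Y)$, and $F(L^*)\le F(B)$. ∎

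### A.2 Proof of Lemma 3

(a) Let $Z'$ be an orthonormal basis of the column space of $(I-P)AQ$. It has at most $k$ columns, all orthogonal to $Z$, and $g=\|Z'^TAQ\|\le\|Z'^TA\|$. Apply Ky Fan's inequality to $(z_1,\dots,z_j,Z')$ and use (V):
$$g^2\le\epsilon j\lambda_{r+1}+\sum_{i=j+1}^{j+k}\lambda_i\qquad(0\le j\le r).\tag{8}$$
The case $j=r$ gives $g^2\le k(1+\epsilon\alpha)\lambda_{r+1}$. If $\lambda_{r+1}=0$ we are done, so scale to $\lambda_{r+1}=1$. Write $g^2=k(1+\epsilon x)$. We have just shown $x\le\alpha$, and (S) gives $x\le\ell$.

Both $\|PA\|^2-h^2$ and $\|AQ\|^2-g^2$ equal $\|PAQ\|^2$. Together with (V) and $\|AQ\|^2\le\sum_{i\le k}\lambda_i$, this gives
$$h^2=g^2+\|PA\|^2-\|AQ\|^2\ge g^2-\epsilon r+\sum_{i=k+1}^r\lambda_i.$$
Split the last sum into the blocks $jk<i\le(j+1)k$, for $1\le j<\alpha$. Block $j$ sums to at least $k$, and to at least $g^2-\epsilon jk$ by (8). It therefore sums to at least $k(1+\epsilon(x-j)_+)$. Since $x\le\alpha$,
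$$h^2/k\ge(1-\epsilon)\alpha+\epsilon x+\epsilon\sum_{j\ge1}(x-j)_+.$$
Hence
$$\frac{\theta g^2-h^2}k\le\theta+\epsilon\psi(x)-(1-\epsilon)\alpha,\qquad\psi(x)=(\theta-1)x-\sum_{j\ge1}(x-j)_+.$$
The function $\psi$ is nonpositive for $x\le0$, vanishes at $0$, and has slope $\theta-j$ on $(j-1,j)$ for each $j\ge1$. So $\psi(x)\le\sum_{j=1}^{\ell}(\theta-j)_+$ for $x\le\ell$. Thus $(\theta g^2-h^2)/k\le(1-\epsilon)(R_\ell(\theta)-\alpha)\le0$.

(b) Put $u=\min\{\ell,\lfloor\theta\rfloor,\alpha\}$. Let $A$ be nonnegative and diagonal, with the following weights.

- **Kept:** $k$ copies of $1+\epsilon j$ for each $0\le j<u$, and $(\alpha-u)k$ copies of $1-\epsilon$.
- **Discarded:** $k$ copies of $1+\epsilon u$, whose coordinates define $Q$, and $2r$ copies of $1$.

At most $uk\le r$ weights exceed $1$, so $\lambda_{r+1}=\dots=\lambda_{2r}=1$. Lemma 8 gives (V), and $u\le\ell$ gives (S). Summing (V) and using $\|A-A_r\|^2\ge r$ gives (T):
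$$\|A-PA\|^2\le\|A-A_r\|^2+\epsilon r\le(1+\epsilon)\|A-A_r\|^2.$$
We have $g^2=k(1+\epsilon u)$ and $h^2=k\big((1-\epsilon)\alpha+\epsilon u(u+1)/2\big)$. Therefore
$$\frac{\theta g^2-h^2}k=\theta+\epsilon\sum_{j=1}^u(\theta-j)-(1-\epsilon)\alpha.$$
If $u=\min\{\ell,\lfloor\theta\rfloor\}$, this equals $(1-\epsilon)(R_\ell(\theta)-\alpha)>0$. Otherwise $u=\alpha<\theta$, and it is again positive. ∎

### A.3 Proof of Theorem 4

(a) Choose $\theta'>\theta$ with $R_\ell(\theta')=\alpha$. Given $B$ of rank at most $k$, let $Q$ project onto its row space, and put $b=\|(I-P)B\|$. Then
$$\|B-PA\|^2=b^2+\|P(B-A)\|^2\ge b^2+h^2.$$
By Lemma 3(a),
$$\langle A-PA,B-PA\rangle=\langle(I-P)AQ,(I-P)B\rangle\le gb\le\frac{hb}{\sqrt{\theta'}}\le\frac{\|B-PA\|^2}{2\sqrt{\theta'}}.$$
Since $1/\sqrt{\theta'}<\eta m$, Lemma 9(a) applies.

(b) Pad the example of Lemma 3(b) with zeros, and set $B=(h/g)AQ$. Here $\|AQ\|=g$ and $\|PA\|=h$, so $\|B-PA\|^2=2h^2$. Moreover,
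$$\langle A-PA,B-PA\rangle=gh>\eta mh^2.$$
Lemma 9(b) applies. ∎

### A.4 Proof of Theorem 5

The iterates will stay in a plane of matrices whose singular values form a staircase. The plane has two different curvatures, so that no step size can make both coordinates small.

**The staircase.** Put $k'=k-2$ and $\beta=(r-2)/k'$. Then $\beta\le2\alpha\le\theta+\epsilon\theta^2/2$. Set $u=0$ if $\beta\le\theta$, and $u=\lfloor\theta\rfloor$ otherwise. In both cases $uk'\le r-2$.

Form a list of $r-2$ numbers: $k'$ copies of $1+\epsilon j$ for each $0\le j<u$, with all remaining entries equal to $1$. Its sum $\Sigma$ satisfies
$$\Sigma/k'=\beta+\epsilon u(u-1)/2\le\theta(1+\epsilon u).\tag{9}$$
This is clear for $u=0$. Otherwise it follows from the bound on $\beta$ and from $(\theta-u)^2\le u$.

Let $N=\lceil96r/\epsilon\rceil$ and $p=r+k'+N$. Take four nonnegative diagonal matrices of unit norm, supported on consecutive disjoint sets of coordinates:

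- $U$ has two equal entries;
- $D$ has $r-2$ entries, whose squares are the list divided by $\Sigma$;
- $E$ has $k'$ equal entries;
- $W$ has $N$ equal entries.

All multiplicities in $U$ and in $D$ are even, so within each we can pair coordinates having equal entries. Let $J$ rotate each pair by $90^\circ$ and vanish on the other coordinates. Then $J$ commutes with $U$ and $D$. The matrices
$$V_1=\frac{U+D}{\sqrt2},\qquad V_2=JV_1,\qquad V_3=\frac{(I+J)(U-D)}2,\qquad E,\qquad W$$
are orthonormal.

**The loss.** Define
$$L^*=V_1+V_2+\sqrt2\,(V_3+2E)=\sqrt2\,(I+J)U+2\sqrt2\,E.$$
It has rank $2+k'=k$, and $\|L^*\|^2=12$.

Put $c_1=\kappa/2$ and $c_2=\kappa/6$. Define a self-adjoint operator on matrices by
$$\mathcal HV_1=c_1V_1,\quad\mathcal HV_2=c_2V_2,\quad\mathcal HV_3=4V_3-2E,\quad\mathcal HE=4E-2V_3,$$
and let it be multiplication by $2$ on the orthogonal complement of these four matrices. Its spectrum lies in $[2,\kappa/2]$, and $\mathcal H(V_3+2E)=6E$. Set
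$$\mathcal G(\Delta)=\Delta+\epsilon^{-1/2}\langle W,\Delta\rangle E,\qquad\mathcal A=\mathcal H^{1/2}\mathcal G.$$
If $\operatorname{rank}(\Delta)\le6r$, then
$$\epsilon^{-1/2}|\langle W,\Delta\rangle|\le\sqrt{6r/(\epsilon N)}\,\|\Delta\|\le\|\Delta\|/4.$$
So $\frac12\|\Delta\|^2\le\|\mathcal G(\Delta)\|^2\le2\|\Delta\|^2$, and hence $\|\Delta\|^2\le\|\mathcal A(\Delta)\|^2\le\kappa\|\Delta\|^2$. This proves property 1.

From $\nabla F(L)=\mathcal G^*\mathcal H\mathcal G(L-L^*)$ we obtain
$$\nabla F(\xi_1V_1+\xi_2V_2)=\sum_{i=1}^2c_i(\xi_i-1)V_i-6\sqrt2\,(E+\epsilon^{-1/2}W).\tag{10}$$

**The projection.** Consider the inputs
$$A=\xi_1V_1+\xi_2V_2+b\,(E+\epsilon^{-1/2}W),\qquad0<\theta b^2\le a^2:=\tfrac12(\xi_1^2+\xi_2^2).\tag{11}$$
We claim that keeping the first $r$ coordinates is admissible. We have
$$AA^T=a^2(U^2+D^2)+b^2(E^2+W^2/\epsilon).$$
Admissibility is invariant under scaling, so assume $a^2=\Sigma$. The weights are then as follows.

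- On $U$ they equal $\Sigma/2\ge1$.
- On $D$ they are the list above.
- On $E$ they equal $b^2/k'$, which is at most $1+\epsilon u$ by (9).
- On $W$ they equal $b^2/(\epsilon N)\le k'(1+u)/(96r)<1$.

If $b^2/k'\le1$, we have kept $r$ largest weights, and the projection is exact. Otherwise $\lambda_{r+1}\ge1$, and Lemma 8 gives (V). Also $A_r$ omits all of $W$, which gives (T):
$$\|A-PA\|^2=(1+\epsilon)b^2/\epsilon\le(1+\epsilon)\|A-A_r\|^2.$$
Let the projection keep the first $r$ coordinates on the inputs (11), and be exact on all other inputs.

**The trajectory.** Define $\xi_i^0=0$ and $\xi_i^{t+1}=(1-\eta_tc_i)\xi_i^t+\eta_tc_i$. We claim that
$$\max_i|\xi_i^{t+1}|\ge\eta_t\kappa/6\qquad\text{for all }t\ge0.\tag{12}$$
If every $\eta_t\le6/\kappa$, then $\xi_2^t\ge0$ by induction, and so $\xi_2^{t+1}\ge\eta_tc_2$.

If $\eta>6/\kappa$ is constant, put $x=\eta c_1>3$. Then $\xi_1^t=1-(1-x)^t$. Thus $\xi_1^1=x$, and $|\xi_1^t|\ge(x-1)^2-1\ge x$ for $t\ge2$. This proves (12).

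Suppose that $L^t=\xi_1^tV_1+\xi_2^tV_2$. By (10), the next input has the form (11), with coefficients $\xi_i^{t+1}$ and $b=6\sqrt2\,\eta_t$. The inequality in (11) holds because $\theta b^2=\eta_t^2\kappa^2/72\le a^2$ by (12). Hence $L^{t+1}=\xi_1^{t+1}V_1+\xi_2^{t+1}V_2$.

By induction, every iterate lies in the span of $V_1$ and $V_2$. Therefore
$$\|L^t-L^*\|^2\ge2\|V_3+2E\|^2=10=\tfrac56\|L^*\|^2,$$
which proves property 2. ∎

### A.5 Proof of Theorem 6

For large $\alpha$, let $u\ge1$ be the largest integer with $1+u+\epsilon u(u+1)/2\le\alpha$. Then $u\sim\sqrt{2\alpha/\epsilon}$.

**Upper bounds.** Let $Q$ project onto the row space of $B$. Put $f=\|A(I-Q)\|$ and $e=\|(I-P)(A-B)Q\|$. Then
$$f^2\ge\sum_{i>k}\lambda_i,\qquad\|A-B\|^2\ge e^2+f^2,\qquad\|(I-P)B\|\le e+g.$$
Since also $\|P(A-B)\|^2+e^2\le\|A-B\|^2$,
$$\|PA-B\|^2=\|P(A-B)\|^2+\|(I-P)B\|^2\le\|A-B\|^2+2eg+g^2.$$
So any bound $g\le\omega f$ implies a ratio of at most $1+\omega+\omega^2$.

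For finite $\ell$, we have $g^2\le k(1+\epsilon\ell)\lambda_{r+1}$ and $f^2\ge(r-k)\lambda_{r+1}$. This proves the second claim of the theorem.

For $\ell=\infty$, sum (8) over $j=k,2k,\dots,uk$ and use the choice of $u$:
$$ug^2\le(\alpha-u-1)k\lambda_{r+1}+\sum_{i=k+1}^{(u+1)k}\lambda_i\le\sum_{i=k+1}^r\lambda_i\le f^2.$$
Thus $\mathcal E\le1+u^{-1/2}+u^{-1}$.

**Lower bound.** Let $A$ be nonnegative and diagonal, with the following weights.

- **Kept:** $k$ copies of $1+\epsilon j$ for each $0\le j<u$, and $(\alpha-u)k$ further copies of $1$.
- **Discarded:** $k$ copies of $1+\epsilon u$, whose coordinates define $Q$, and $uk$ copies of $1$.

Then $\lambda_{r+1}=1$, and Lemma 8 gives (V). Condition (T) holds because $\|A-PA\|^2=k(1+u+\epsilon u)$ and $\|A-A_r\|^2=k(1+u)$. Here
$$g^2=k(1+\epsilon u)\sim k\epsilon u,\qquad h^2=k\big(\alpha+\epsilon u(u-1)/2\big)\sim k\epsilon u^2.$$
The rank-$k$ matrix $B=(1+h/g)AQ$ gives
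$$\frac{\|PA-B\|^2}{\|A-B\|^2}=\frac{h^2+(g+h)^2}{2h^2+uk}=1+(1+o(1))\,u^{-1/2}.$$
This matches the upper bound. The numerical example in Section 3.3 has $u=100$, $g^2=51$ and $h^2=5101$. ∎

### A.6 Proof of Theorem 7

(a) Take the example of Lemma 3(b) with $\theta=2\kappa-1$, padded with zeros. Put $X=PA$ and $Y=\Phi(Z,X)$.

The span of $Z$ and the row and column spaces of $Y$ together have dimension at most $3r$. The discarded part $A-X$ has rank $2r+k\le3r$, and $p\ge6r$. We can therefore conjugate $A$ and $Q$ by an orthogonal matrix that fixes $Z$, so that the range of $A-X$ becomes orthogonal to all three spaces. This preserves admissibility and leaves $X$, $Y$, $g$ and $h$ unchanged.

Let $\gamma=1/(2\kappa)$ and $B=AQ/(2\gamma)$. Since $\|X\|=h$,
$$\langle A-Y,B-Y\rangle-\gamma\|B-Y\|^2=\frac{g^2}{4\gamma}-\langle X,Y\rangle+(1-\gamma)\|Y\|^2\ge\frac{g^2}{4\gamma}-\frac{h^2}{4(1-\gamma)}.$$
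The right side is positive, because $(1-\gamma)/\gamma=\theta$ and $\theta g^2>h^2$. Lemma 9(b) applies.

(b) We verify (6) with $\gamma=1/(4\kappa)$. Note that $K-k\ge5\kappa k$, $K\le7\kappa k$ and $K+k\le8\kappa k\le r$. Choose the left singular vectors $a_i$ of $PA$ in the range of $P$. Put
$$\tau=x_K,\qquad s_i=\tfrac12\min\{x_i,\tau\},\qquad S=\sum_is_ia_ib_i^T,\qquad Y=PA-S,$$
and let $\Lambda=(1+\epsilon\min\{\ell,8\kappa\})\lambda_{r+1}$. Let $Q$ project onto the row space of $B$, and let $Z'$ be as in Section A.2.

We first bound the missed energy. Apply Ky Fan's inequality to $(a_1,\dots,a_K,Z')$, then (V), and then Ky Fan's inequality for $PA$:
$$g^2+\sum_{i\le K}x_i^2\le\sum_{i\le K+k}\lambda_i\le\epsilon(K+k)\lambda_{r+1}+\sum_{i\le K+k}x_i^2.$$
So $g^2\le k\tau^2+8\epsilon\kappa k\lambda_{r+1}$. For finite $\ell$, (S) also gives $g^2\le k(1+\epsilon\ell)\lambda_{r+1}$. In every case,
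$$g^2\le k\tau^2+k\Lambda.$$

Next, (V), the inequalities $x_i^2\le\lambda_i$ and the hypothesis on $\alpha$ give
$$\sum_{i>K}x_i^2\ge\sum_{i=K+1}^r\lambda_i-\epsilon r\lambda_{r+1}\ge\big((1-\epsilon)r-K\big)\lambda_{r+1}\ge4\kappa k\Lambda.$$
Since $\|(A-Y)Q\|^2=g^2+\|SQ\|^2\le g^2+k\tau^2/4$, it follows that
$$\sum_{i>k}s_i^2=\frac14\Big((K-k)\tau^2+\sum_{i>K}x_i^2\Big)\ge\kappa\Big(\frac54k\tau^2+k\Lambda\Big)\ge\kappa\|(A-Y)Q\|^2.\tag{13}$$

Now split the left side of (6) along $Q$ and $I-Q$. By Young's inequality,
$$\langle(A-Y)Q,B-Y\rangle\le\kappa\|(A-Y)Q\|^2+\frac1{4\kappa}\|B-Y\|^2.$$
For the other part, put $w_i=\|Qb_i\|^2$. Then $0\le w_i\le1$ and $\sum_iw_i\le k$. We have $B(I-Q)=0$ and $(I-P)Y=0$. Also $x_i-s_i\ge s_i$, and the $s_i$ are nonincreasing. Therefore
$$\langle(A-Y)(I-Q),B-Y\rangle=-\sum_is_i(x_i-s_i)(1-w_i)\le-\sum_{i>k}s_i^2.$$
Adding the two parts and using (13) proves (6) with $\gamma=1/(4\kappa)$. Lemma 9(a) now gives (4) and (5), because
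$$\frac{1-1/\kappa}{1-1/(2\kappa)}\le1-\frac1{2\kappa}.\qquad∎$$
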